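# Optimal Counterexample Bounds for Active Learning of Kernel Classifiers with Large Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman used a margin condition and one example of each label to reduce active learning of halfspaces to convex optimization, and asked how this extends to kernel classifiers. We determine what must replace the two examples.

For the polynomial kernel of degree $k$, in any dimension, $k$ counterexamples suffice. Along with them the learner uses $k^{O(1)}N\log(N/(A\epsilon))$ labels, where $N$ is the number of features and $A$ is the margin constant, and its error is at most $\epsilon$ with probability one. With $k-1$ counterexamples, $\Omega_k(1/\epsilon)$ labels can be necessary.

For the Gaussian kernel in fixed dimension the threshold is $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ counterexamples, where $\delta=A\epsilon$. This many bring the number of labels down to a power of $\log(1/\delta)$. If $2$ is replaced by any smaller constant, a power of $1/\delta$ is needed.

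## 1 Introduction

An active learner must find every piece of the decision boundary, and then locate each piece accurately. Labels are very good for the second task, which is a form of bisection. They are poor for the first, since a small region of the opposite label can hide almost anywhere [Das05]. In practice this is known as the missed cluster effect [SVP06], and a common remedy is to ask a person to search for an instance that the current classifier gets wrong. Such counterexamples are much more expensive than labels. This paper determines how many of them a kernel classifier needs.

Our starting point is Friedman's analysis of halfspaces [Fri]. He assumes that the distribution has rich support, that the target satisfies a margin condition, and that one instance of each label is given. Cutting planes then give an exponential saving in labels, with a non-asymptotic guarantee that holds surely. He leaves open the case of nonlinear hypotheses, and in particular whether kernel SVMs admit bounds that do not depend on the dimension. The general results for nonlinear hypotheses in [BHW08, Fri09] have constants that depend on the target.

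Write $\delta=A\epsilon$. The best bounds we know for counterexamples treat a kernel classifier as a halfspace in its $N$-dimensional feature space. The perceptron uses $O(\delta^{-2})$ counterexamples, and cutting plane methods use $O(N\log(1/\delta))$ [MT94, GNT04]. Related search queries are studied in [BH12, BHLZ16]. The closest work is that of Bressan et al. [BCL+22], who combine labels with $O(N\log(N/\gamma))$ search queries on an arbitrary finite pool with margin $\gamma$. For degree $k$ in dimension $d$ we have $N=\binom{d+k}{k}$, so the last two bounds grow like $d^k$. For the Gaussian kernel they give a power of $\log(1/\delta)$ whose exponent grows with $d$.

Synthesized queries remove the need for counterexamples when learning halfspaces [HKLM20], but most points of a feature space are not instances. Ben-Eliezer et al. [BHYY22] show that bivariate quadratic classifiers are hard to learn actively in the worst case, even with derivative queries, and ask which other queries or assumptions would help.

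We prove the following under Friedman's margin and support assumptions.

- For the polynomial kernel, $k$ counterexamples and $k^{O(1)}N\log(N/\delta)$ labels suffice (Theorem 7). The number of counterexamples is independent of the dimension, the margin and the accuracy. With one fewer, the exponential saving is lost (Theorem 15). The number of labels is optimal up to the factor $k^{O(1)}$ when $k\ge2$, $d\geq 4k$ and $\epsilon\to0$ (Theorem 16).
- If the target polynomial is irreducible, one example of each label suffices, with a logarithmic dependence on the distance to the reducible polynomials (Theorem 10).
- For the Gaussian kernel in fixed dimension, $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ counterexamples and polylogarithmically many labels suffice (Theorem 14). The constant $2$ is optimal in every dimension $d\ge2$ (Theorem 15).

These bounds do not count clusters. The positive region of a quartic can have $2^d$ components, and four counterexamples still suffice. The reason is that distant pieces of the real boundary can be connected through the complex zero set, so that learning one of them accurately also determines the others. In effect, each counterexample uses up one zero of the target on a complex line.

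Section 2 gives the model and the algorithm. Section 3 treats the two kernels and the lower bounds, and Section 4 lists open problems.

## 2 General Theory

The instance space is the unit ball $X=B^d$, with $d\ge2$. We consider the kernels
$$\left(\frac{1+x\cdot x'}{2}\right)^k\qquad\text{and}\qquad e^{-|x-x'|^2/2}.$$
The target $f$ has norm at most $1$ in the Hilbert space of the kernel, so $|f|\le1$ on $X$. The label $s(x)$ is $+1$ if $f(x)\ge0$ and $-1$ otherwise. Error is measured under a distribution $D$ on $X$. Logarithms are natural.

As in [Fri], unlabeled instances are free, and every nonempty relatively open subset of $X$ has positive probability. By waiting, the learner can therefore obtain the label of some instance in any such set. Our algorithms request labels only in this way. Our lower bounds hold even if the learner knows $D$ and may label any point.

### 2.1 Large Margins

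**Definition 1** *The target satisfies the margin condition with constant $A$ if $\Pr[|f(x)|\le\gamma]\le\gamma/A$ for all $\gamma>0$.*

This is Friedman's condition, with the target normalized by its norm. The learner is given $A$ and $\epsilon\in(0,1)$, and we set $\delta=A\epsilon<1$. Call a classifier *$\delta$-correct* if it is right at every $x$ with $|f(x)|\ge\delta$. Such a classifier has error at most $\epsilon$.

**Definition 2** *In a counterexample request the learner submits a classifier $h$. The teacher either returns an instance $x$ with $h(x)\ne s(x)$ and $|f(x)|\ge\delta$, or accepts $h$. Accepting is allowed only if the error of $h$ is at most $\epsilon$.*

The teacher always has a legal answer, and may choose it adversarially. The requirement $|f(x)|\ge\delta$ excludes borderline instances. Corollary 8 shows that random misclassified instances serve equally well.

### 2.2 Applying Convex Optimization

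Fix a precision $\eta>0$. Let $\phi:X\to B^N\setminus\{0\}$ be a continuous feature map, and suppose that some $w^*\in B^N$ gives a function $\tilde f=w^*\cdot\phi$ with $|f-\tilde f|\le\eta$ on $X$. Set
$$M=40N,\qquad a=\frac{\delta}{8NM},$$
and assume $\eta<a/8$.

The version space and its enlargement are
$$V=\{w\in B^N: s(x)\,w\cdot\phi(x)\ge-\eta\text{ for all recorded instances }x\},\qquad K=V+\eta B^N.$$
We always have $w^*\in V$. Let $g(x)$ and $\sigma(x)>0$ be the mean and standard deviation of $w\cdot\phi(x)$ for $w$ uniform in $K$. Thus $g$ is the function given by the center of gravity of $K$, whose norm is at most $2$.

An instance is *uncertain* if $|g(x)|+2\eta<\sigma(x)/10$. The uncertain instances form a relatively open set. When it is empty we say that the center $g$ is *stalled*.

In both applications the features are linearly independent on every convex body $Y\subseteq X$. A *spanner* of $Y$ is a tuple $z_1,\dots,z_N\in Y$ for which $|\det(\phi(z_1),\dots,\phi(z_N))|$ exceeds half its maximum [AK08]. This is also an open condition. By Cramer's rule,
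$$\max_Y|\tilde f|\le 2N\max_i|\tilde f(z_i)|.\tag{1}$$

**Center of Gravity Algorithm with Counterexamples**

```
1. Label and record a spanner of X.
2. While some instance is uncertain, label and record one.
3. If the budget of requests is used up, return sign(g).
4. Submit sign(g). If it is accepted, return it.
   Otherwise record the counterexample and go to step 2.
```

Step 2 is a form of uncertainty sampling [FSST97, TK02], and is close to the center of gravity method of [Fri]. Enlarging the version space by a ball is a device from contextual search [LPS21]. What is new is the bound on the number of stalls. We first recall three facts about convex bodies.

**Theorem 3** ([Grü60, LV07, KLS95]) *Let $w$ be uniform in a convex body in $\mathbb R^N$, and let $Z$ be an affine function of $w$ with mean $0$ and variance $1$. Then $\Pr[Z\ge0]\le1-1/e$, the density of $Z$ is at most $1$, and $|Z|\le N+1$ on the body.*

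Call a label *productive* if $s(x)g(x)+2\eta<\sigma(x)/10$ just before it is recorded. Every label in step 2 is productive.

**Lemma 4** *At most $4N\log(2/\eta)$ recorded labels are productive.*

Proof: Put $Z=s(x)(w\cdot\phi(x)-g(x))/\sigma(x)$. After a productive label, every point of the new body lies in the old one and satisfies $s(x)\,w\cdot\phi(x)\ge-2\eta$, hence $Z>-1/10$. By Theorem 3 the volume is multiplied by at most $1-1/e+1/10<3/4$. The body starts inside $2B^N$ and always contains $w^*+\eta B^N$. QED

**Lemma 5** *Let $g$ be a stalled center, and let $g'$ be $\tilde f$ or any later center. Then*
$$|g'(x)|\le M(|g(x)|+\eta)\quad\text{for all }x\in X.\tag{2}$$
*If $|\tilde f(x)|\ge\delta/(4N)$ then $|g(x)|\ge a$. If such an $x$ has already been recorded, then $g(x)$ has the correct sign.*

Proof: The vector of $g'$ lies in the body whose center is $g$. So Theorem 3 gives
$$|g'|\le|g|+(N+1)\sigma\le|g|+10(N+1)(|g|+2\eta),$$
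which implies (2). If $|\tilde f(x)|\ge\delta/(4N)=2Ma$, then (2) gives $|g(x)|\ge2a-\eta\ge a$. At a recorded instance $s(x)g(x)\ge-2\eta>-a$, which fixes the sign. QED

Every $x$ with $|f(x)|\ge\delta$ has $|\tilde f(x)|\ge\delta/2$, so Lemma 5 applies to it. If there is no such $x$, every classifier is $\delta$-correct. We may therefore assume by (1) that step 1 records an instance $x_0$ with $|\tilde f(x_0)|\ge\delta/(4N)$. The learner need not know which instance this is.

Let $g_j$ be the center that reaches step 3 after $j$ counterexamples, and let $x_j$ be the counterexample to $g_{j-1}$. By Lemma 5, $|g_i(x_j)|\ge a$ for all $i$ and $j$. Moreover, $g_i$ is right at $x_0,\dots,x_i$ and wrong at $x_{i+1}$.

## 3 Applications

### 3.1 Polynomial Kernels

Here $\phi$ is the exact feature map, $N=\binom{d+k}{k}$ and $\tilde f=f$.

To see the idea, suppose that $\eta$ were zero. By (2), $f$ would vanish wherever $g_i$ does, so every irreducible factor of $g_i$ that changes sign would divide $f$. Up to a constant, the sign of $g_i$ would then be a product of signs of factors of $f$. These sign patterns span a space of dimension at most $k$ over $\mathbb F_2$.

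When $\eta>0$ there need be no common factors. The next lemma shows that the dimension bound survives. It follows clusters of roots along a complex path, much as numerical algebraic geometry follows single roots [SVW01].

**Lemma 6** *There is an absolute constant $C$ with the following property. Let $0<a\le1/(2k)$. Let $g_0,\dots,g_{k+1}$ be real polynomials of degree at most $k$, bounded by $2$ in absolute value on a convex set $X$. Let $x_0,\dots,x_{k+1}\in X$ satisfy $|g_i(x_j)|\ge a$ for all $i,j$. Suppose that $|g_{k+1}|\le\tau=a^{Ck^{11}}$ at every zero in $X$ of every $g_i$. Define*
$$b_{ij}=\begin{cases}1&\text{if }g_i(x_j)g_i(x_0)<0,\\0&\text{otherwise,}\end{cases}\qquad 0\le i\le k+1,\quad 1\le j\le k+1.$$
*Then the matrix $(b_{ij})$ has rank at most $k$ over $\mathbb F_2$.*

Proof: Translate so that $x_0=0$. All implied constants are absolute.

*A family of lines.* Let $L_1,\dots,L_{k+1}$ be the Lagrange polynomials for the nodes $1,\dots,k+1$. Put $\theta=a/(16k^2)$ and
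$$\gamma(\lambda)=(1-\theta)\sum_{l=1}^{k+1}L_l(\lambda)^2x_l .$$
The derivatives of the $L_l^2$ on $[0,k+2]$ are bounded by $a^{-O(k)}$. So there is a $\rho=a^{O(k)}<1/2$ such that $\sum_l|L_l(\lambda)^2-L_l(j)^2|\le\theta$ for $\lambda\in I_j=[j-\rho,j+\rho]$.

For such $\lambda$, the point $\gamma(\lambda)$ is a convex combination of $x_0,\dots,x_{k+1}$ in which $x_j$ has weight at least $1-2\theta$. Markov's inequality for the derivative of a polynomial gives
$$|g_i(\gamma(\lambda))-g_i(x_j)|\le8k^2\theta=a/2 .$$

For complex $\lambda$ define
$$P_i(\lambda,z)=z^k\,g_i(\gamma(\lambda)/z)/g_i(0).$$
This is monic of degree $k$ in $z$. Its coefficient of $z^{k-l}$ is a real polynomial in $\lambda$ of degree at most $2kl$.

Let $\lambda\in I_j$. The polynomial $t\mapsto g_i(t\gamma(\lambda))$ is bounded by $2$ on $[0,1]$, so its coefficients are at most $2^{O(k)}$. Hence all roots of $P_i(\lambda,\cdot)$ have modulus at most some $B=a^{-O(k)}$. Also $P_i(\lambda,1)$ has sign $(-1)^{b_{ij}}$ and modulus at least $a/4$. It follows that:

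(i) $b_{ij}$ is the parity of the number of real roots of $P_i(\lambda,\cdot)$ greater than $1$, counted with multiplicity;

(ii) every root is at distance at least $n\omega_0$ from $1$, where $n=k(k+2)$ and $\omega_0=a(2B)^{-k}/(4n)$.

*A distance that never occurs.* Let $z_1,\dots,z_n$ be the roots of all the $P_i(\lambda,\cdot)$ together. Put $r=\binom n2=O(k^4)$ and write
$$\prod_{\alpha<\beta}\bigl(Y-(z_\alpha-z_\beta)^2\bigr)=\sum_{l=0}^rE_l(\lambda)Y^{r-l}.\tag{3}$$
The coefficient $E_l$ is symmetric and homogeneous of degree $2l$ in the roots. It is therefore a polynomial in $\lambda$ of degree at most $4kl$. The nonzero $E_l$ have at most $Z=4kr^2$ zeros in total.

Choose $\lambda_j\in I_j$ at distance at least $\rho/(2Z)$ from the real parts of all these zeros. Choose $t_0\in[0,1]$ at least that far from their imaginary parts. Let $\Gamma\subset\mathbb C$ consist of the vertical segments from each $\lambda_j$ up to height $t_0$, together with the horizontal segment joining their tops.

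The set $\Gamma$ is path connected, has diameter at most $k+3$, and stays at distance at least $\rho/(2Z)$ from the zeros. Factoring into linear terms, we see that each nonzero $|E_l|$ varies on $\Gamma$ by a factor of at most
$$T=\bigl(1+2Z(k+3)/\rho\bigr)^{4kr}=a^{-O(k^6)}.$$

Let $e_l=\max_\Gamma|E_l|$. As functions of $\log Y$, the quantities $\log(e_lY^{r-l})$ with $e_l\neq0$ are affine with distinct integer slopes. Their maximum has at most $r$ breakpoints. When $\log Y$ is at distance at least $\log(2rT)$ from every breakpoint, the largest $e_lY^{r-l}$ is at least $2rT$ times each of the others. We can arrange this at $Y=\omega^2$ for some
$$\omega_0(2rT)^{-r-1}\le\omega\le\omega_0,\qquad\text{so that}\qquad\omega\ge a^{O(k^{10})}.$$
For $\lambda\in\Gamma$ and $|Y|=\omega^2$, one term on the right of (3) then has larger modulus than all the others together. Thus, for $\lambda\in\Gamma$, no two roots are at distance exactly $\omega$.

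*Clusters.* Join two roots if their distance is less than $\omega$, and call the components of this graph clusters. The *type* of a cluster is the vector whose $i$th entry counts its roots that belong to $P_i$. Along a path in $\Gamma$ the roots can be followed continuously, and the graph does not change. So the list of types is the same for all $\lambda\in\Gamma$.

Let $U\subseteq\mathbb F_2^{k+2}$ be spanned by the types, reduced modulo $2$, of the clusters that contain a root of $P_{k+1}$. Then $\dim U\le k$. We show that every column of $(b_{ij})$ lies in $U$.

Take $\lambda=\lambda_j$, and consider the clusters that contain a real root greater than $1$. Each is invariant under complex conjugation. Its diameter is less than $n\omega$, so by (ii) all of its real roots are greater than $1$. The nonreal roots of each $P_i$ in it come in pairs. By (i), column $j$ is therefore the sum of the types of these clusters modulo $2$.

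Finally, let $z>1$ be a real root of some $P_i(\lambda_j,\cdot)$. Then $\gamma(\lambda_j)/z$ is a zero of $g_i$ in $X$. If $C$ is large enough,
$$|P_{k+1}(\lambda_j,z)|\le B^k\tau/a<\omega^k .$$
Since $P_{k+1}$ is monic, it has a root at distance less than $\omega$ from $z$. So each of the clusters considered contains a root of $P_{k+1}$, and column $j$ lies in $U$. QED

**Theorem 7** *For the polynomial kernel of degree $k$, the algorithm returns a classifier of error at most $\epsilon$ with probability one, using at most $k$ counterexample requests and*
$$O\!\left(k^{11}N\log\frac{N}{A\epsilon}\right)$$
*labels. The implied constant is absolute.*

Proof: Run the algorithm with a budget of $k$ requests and $\eta=a^{Ck^{11}}/M$. Since $N>k$, we have $a\le1/(2k)$. Step 1 uses $N$ labels and Lemma 4 bounds the rest.

It remains to show that after $k$ counterexamples the center $g_k$ is $\delta$-correct. Suppose it is wrong at a point $x_{k+1}$ with $|f(x_{k+1})|\ge\delta$, and set $g_{k+1}=f$. By Lemma 5, the hypotheses of Lemma 6 hold.

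All the $g_i$ have the same sign at $x_0$. So for $0\le i\le k$, the sum of rows $i$ and $k+1$ indicates the points at which $g_i$ is wrong. This sum is $0$ in columns $j\le i$ and $1$ in column $i+1$. These $k+1$ vectors are linearly independent, contradicting Lemma 6. QED

For $k=1$ the single counterexample plays the role of the negative instance that Friedman assumes. The teacher can also be replaced by random sampling.

**Corollary 8** *For the polynomial kernel, a learner that uses only labels reaches error $\epsilon$ with probability at least $1-\beta$ using*
$$O\!\left(k^{11}N\log\frac{N}{A\epsilon\beta}+\frac k\epsilon\log\frac{2k}\beta\right)$$
*labels.*

Proof: Let $t=\lceil\epsilon^{-1}\log(2k/\beta)\rceil$, and run the algorithm with $\delta$ replaced by $A\beta/(2kt)\le A\epsilon$. Answer each request by labeling $t$ fresh instances. Return a misclassified one if there is one, and accept otherwise.

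The probability that any of these instances has $|f|<\delta$ is at most $\beta/2$. The probability that a classifier of error greater than $\epsilon$ is accepted is at most $ke^{-t\epsilon}\le\beta/2$. Outside these events the proof of Theorem 7 applies. QED

The coefficient of $1/\epsilon$ does not depend on the dimension. An additive bound of this kind was known for halfspaces under the Gaussian distribution, with membership queries [DKM24].

Next we show that two examples are enough unless the target nearly factors.

**Definition 9** *Let $k\ge2$. Let $\mathcal R$ be the set of bivariate products $qq'$ with $\deg q\le l$ and $\deg q'\le k-l$ for some $1\le l<k$. The target is $\kappa$-irreducible if there is an affine map $\psi$ from the standard triangle into $X$ such that $f\circ\psi$ is at distance at least $\kappa$ from $\mathcal R$, in the supremum norm on the triangle.*

By Bertini's theorem, every polynomial of degree $k$ that is irreducible over $\mathbb C$ is $\kappa$-irreducible for some $\kappa>0$.

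**Theorem 10** *Suppose that $f$ is $\kappa$-irreducible, and that the learner is given $\kappa$ and instances $x_+,x_-$ with $f(x_+)\ge\delta$ and $f(x_-)\le-\delta$. Then error $\epsilon$ is reached with probability one using $O_k(N\log(N/(A\epsilon\kappa)))$ labels and no counterexamples.*

Proof: Record $x_+$ and $x_-$. Run the algorithm with no requests and $\eta=b^{C_k}$, where $b=\min(a,\kappa)$ and $C_k\ge2$ is chosen below. Suppose that its output $g$ is wrong at some $x$ with $|f(x)|\ge\delta$.

Map the vertices $v_1,\dots,v_6$ of the standard simplex in $\mathbb R^5$ to $x_+$, $x_-$, $x$ and the images under $\psi$ of the three vertices of the triangle. Pull back $f$ and $g$ along the resulting affine map. By Lemma 5 we obtain polynomials $p$ and $q$ of degree at most $k$, bounded by $2$ on the simplex, such that:

- $p,q\ge b$ at $v_1$, and $p,q\le-b$ at $v_2$, and $pq\le-b^2$ at $v_3$;
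- the restriction of $p$ to the face $v_4v_5v_6$ is at distance at least $b$ from $\mathcal R$;
- $b|p|\le|q|+\eta$ on the simplex.

No such pair exists for $\eta=0$. Indeed, $q$ has a real irreducible factor $\pi$ that takes opposite signs at two interior points, and $p$ vanishes on the zeros of $\pi$ in the simplex. Choose coordinates $(x',t)$ in which the two points differ only in $t$. If $\pi$ did not divide $p$, then by Gauss's lemma the ideal $(\pi,p)$ would contain a nonzero polynomial in $x'$ alone. That polynomial would vanish on an open set, which is impossible.

So $\pi$ divides $p$, and the second condition forces $\deg\pi=k$. Then $p$ and $q$ are both constant multiples of $\pi$, contradicting the signs at $v_1$ and $v_3$.

Let $\eta^*(b)$ be the least $\eta\le1$ for which such a pair exists, or $1$ if there is none. By compactness it is positive. It is nondecreasing and semialgebraic in $b$, and its definition involves only $k$. A positive semialgebraic function is bounded below by a power of $b$ near zero [BCR98]. Hence there is a $C_k$ with $\eta^*(b)>b^{C_k}$ for all $b\le1/2$. With this choice $g$ is $\delta$-correct, and Lemma 4 bounds the labels. QED

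### 3.2 The Gaussian Kernel

In this section $d$ is fixed, $\ell=\log(1/\delta)$, and $\delta$ is sufficiently small. Put $\eta=e^{-\ell^9}$ and $n=\lceil3\ell^9\rceil$. We use the features
$$\phi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!},\qquad|\alpha|\le n.$$
Dropping the remaining features changes $f$ on $X$ by at most $(\sum_{j>n}1/j!)^{1/2}\le\eta$. We have $N=\ell^{O(d)}$ and $\log(1/a)=(1+o(1))\ell$.

If $g$ is a center or $\tilde f$, then $P=e^{|x|^2/2}g$ is a polynomial, and $|g|\le|P|\le2|g|$ on $X$. By the Cauchy–Schwarz inequality,
$$|P(z)|\le2e^{|z|^2/2}\quad\text{for all }z\in\mathbb C^d.\tag{4}$$
In particular these polynomials are uniformly Lipschitz on every fixed ball.

Let $\rho=a^2$. We insert the following procedure between steps 2 and 3.

**Audit**

```
1. Choose a point y in each component of {x in X : |P(x)| >= a}.
2. For each y, label a spanner of {x in X : |x - y| <= 2 rho}.
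3. If some label disagrees with sign(g), record that one and
   return to step 2 of the main algorithm.
4. Otherwise record all the labels, and pass the center g from
   before the audit to step 3 of the main algorithm.
```

At the audited points $|g|\ge a/4>2\eta$, so a disagreeing label is productive. Lemma 4 therefore bounds the number of failed audits. Each audit involves $O(n)^d$ components [Mil64], and so uses $\ell^{O(d)}$ labels.

Suppose that $m$ counterexamples have been received. Let $P_0,\dots,P_m$ be the polynomials of $g_0,\dots,g_m$, and let $P_{m+1}$ be that of $\tilde f$. Translate so that $x_0=0$. Then $|P_i(0)|\ge a$ for all $i$, and $X$ lies in the ball of radius $2$.

Fix $R\ge10$, which appears only in the analysis. By (4), all the $|P_i|$ are at most $S=2e^{(2R+1)^2/2}$ on the complex ball of radius $2R$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and $R$. For $y\in X$ let
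$$I(y)=\{ty:1-\rho\le t\le1\}\subseteq X.$$

**Lemma 11** *Let $Q$ be one of the $P_i$, let $\xi$ be a real unit vector, and let $Z$ be the multiset of zeros of $t\mapsto Q(t\xi)$ in the disc $|t|<2R$.*

*(a) $|Z|\le(2+o(1))\ell/\log\ell$. In particular $|Z|\le\ell$.*

*(b) For $|t|\le R$ we have $|Q(t\xi)|\ge e^{-C\ell}\min(1,\operatorname{dist}(t,Z))^\ell$.*

*(c) For every $y\in X$ we have $\max_{I(y)}|Q|\ge e^{-C\ell^2}$.*

Proof: Jensen's formula on the circle of radius $r=\sqrt\ell/\log\ell$ gives
$$|Z|\log\frac r{2R}\le\log\frac2a+\frac{(r+1)^2}2=(1+o(1))\ell,$$
which is (a).

For (b), divide $Q(t\xi)$ by the Blaschke product of $Z$ in the disc of radius $2R$. The quotient has no zeros there, is bounded by $S$, and has modulus at least $a$ at the origin. By Harnack's inequality its modulus is at least $e^{-C\ell}$ for $|t|\le R$. For such $t$, each Blaschke factor has modulus at least $\operatorname{dist}(t,Z)/(3R)$.

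For (c), if $|y|\le ca$ then $|Q(y)|\ge a/2$. Otherwise $I(y)$ has length at least $ca^3$. It then contains a point at distance at least $ca^3/(3\ell)$ from the zeros on its line, and (b) applies. QED

The audit ensures that each counterexample leads to a piece of boundary that is far from the zeros of the previous center.

**Lemma 12** *There is a $b=e^{-C\ell^2}$ with the following property. For each $1\le j\le m$, there is a ball in $X$ of radius $b^2$ such that, for each $u'$ in it, the segment $I(u')$ contains a zero of $P_j$. At every such zero,*
$$|P_{j-1}|\ge a/2\qquad\text{and}\qquad|P_i|\le2M\eta\quad\text{for all }i>j.$$

Proof: Let $\Omega$ be the component of $\{x\in X:|P_{j-1}(x)|\ge a\}$ that contains $x_j$. By symmetry assume $P_{j-1}>0$ on $\Omega$. Then $x_j$ is negative, and $P_j(x_j)\le-a$.

Let $y\in\Omega$ be the point chosen in the audit of $g_{j-1}$. The set whose spanner was labeled contains $I(y)$. By (1) and Lemma 11(c), some point $y'$ of that spanner has $|\tilde f(y')|\ge e^{-C\ell^2}$. Its label is positive, because the audit was passed. So $g_j(y')\ge-2\eta$, while (2) gives $|g_j(y')|\ge e^{-C\ell^2}/M-\eta$. Hence $P_j(y')\ge b$ for some $b=e^{-C\ell^2}$. We take $b$ smaller than $a$ and than the bound in Lemma 11(c).

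The set $\Omega'=\Omega\cup[y,y']$ is connected. It is covered by the two relatively closed sets
$$\{u\in\Omega':\max\nolimits_{I(u)}P_j\ge b\}\qquad\text{and}\qquad\{u\in\Omega':\min\nolimits_{I(u)}P_j\le-b\}.$$
The first contains $y'$ and the second contains $x_j$, so they have a common point. Choose a ball in $X$ of radius $b^2$ that contains this point.

By Lipschitz continuity, for every $u'$ in this ball, $P_j$ changes sign on $I(u')$ and $P_{j-1}\ge a-C(\rho+b^2)\ge a/2$ there. The bound on the later $P_i$ is (2). QED

We now carry these two inequalities along the complex zero set of $P_j$. Call $z\in\mathbb C^d$ *$j$-marked* if
$$|z|<R,\qquad P_j(z)=0,\qquad|P_{j-1}(z)|>Se^{-\ell^3},\qquad|P_i(z)|<Se^{-\ell^5}\quad\text{for all }i>j.$$

We use two classical facts about a Riemann surface with Green function $G$ [CC63]. Write $G\mu=\int G(\cdot,y)\,d\mu(y)$.

- *Riesz decomposition.* A nonnegative superharmonic function is the Green potential of its Riesz measure plus a nonnegative harmonic function.
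- *Domination principle.* Suppose that $G\mu$ is bounded, that $v\ge0$ is superharmonic, and that $G\mu\le v$ holds $\mu$-almost everywhere. Then $G\mu\le v$ everywhere.

**Lemma 13** *Let $\xi$ be a uniformly random real unit vector. For each $1\le j\le m$, the line $\mathbb C\xi$ contains a $j$-marked point with probability at least $1-C_d/\log R$, where $C_d$ depends only on $d$.*

Proof: Let $u$ be the center of the ball in Lemma 12. Since $|P_j(0)|\ge a$, every zero of $P_j$ has norm at least $ca$. Hence $|u|\ge ca$.

*Reduction to a curve.* Put $\xi_1=u/|u|$ and write $\xi=\xi_1\cos\theta+\xi_2\sin\theta$, where $\xi_2$ is a unit vector orthogonal to $\xi_1$. Condition on $\xi_2$. The angle $\theta\in[0,\pi]$ has density proportional to $\sin^{d-2}\theta$.

On the complex plane of points $z=z_1\xi_1+z_2\xi_2$, the line $\mathbb C\xi$ is the zero set of $\lambda_\theta(z)=z_2\cos\theta-z_1\sin\theta$. For $z\ne0$ we have
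$$|\lambda_\theta(z)|\le|z|,\qquad\mathbb E_\theta\log\frac{|z|}{|\lambda_\theta(z)|}\le c_d,\tag{5}$$
with $c_d$ depending only on $d$. For the second inequality, note that the real or imaginary part of $z$ has norm at least $|z|/\sqrt2$. So $|\lambda_\theta(z)|\ge|z|\,|\sin(\theta-\theta_0)|/\sqrt2$ for some $\theta_0$, and $\log|\sin|$ is integrable.

Normalize the algebraic curve $P_j=0$ in this plane, and let $\Sigma$ be the part of the normalization lying over $|z|<R$. We regard functions on the plane as functions on $\Sigma$. Each component of $\Sigma$ carries a nonconstant bounded holomorphic function, so it has a Green function $G$. Set $G=0$ between different components. The function $\log(2R/|z-y|)$ is positive and superharmonic in $z$, with a logarithmic pole at $y$. Therefore
$$G(z,y)\le\log(2R/|z-y|).\tag{6}$$

*The measure of a random line.* Let $\mu_\theta$ count the zeros of $\lambda_\theta$ on $\Sigma$ with multiplicity, and let $\mu=\mathbb E_\theta\mu_\theta$. By Lemma 11(a), these measures have mass at most $\ell$. The Riesz decomposition gives
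$$\log(R/|\lambda_\theta|)=G\mu_\theta+H_\theta,\tag{7}$$
where $H_\theta\ge0$ is harmonic. By (5), the harmonic function $\mathbb E_\theta H_\theta$ is at most $\log(R/|z|)+c_d$. The surface $\Sigma$ is relatively compact and $|z|=R$ on its boundary, so the maximum principle gives $\mathbb E_\theta H_\theta\le c_d$. Thus
$$\log(R/|z|)-c_d\le G\mu(z)\le\log(R/|z|)+c_d\le C\ell.\tag{8}$$

*The measure of the new piece.* For $t$ uniform in $[-b^2,b^2]$, let $y(t)$ be the zero of $P_j$ on $I(u+t\xi_2)$ closest to the origin. Let $\nu$ be its distribution, lifted to $\Sigma$. These points lie on different rays, and $|y(t)-y(t')|\ge|t-t'|/2$. So a ball of radius $r$ has $\nu$-measure at most $2r/b^2$, and (6) gives $G\nu\le C\ell^2$ everywhere.

Put $T=\log(R/|u|)\ge\log(R/2)$, and note that $|u|/2\le|y(t)|\le2|u|$. By (7), (8) and the symmetry of $G$,
$$\int G\nu\,d\mu\ge T-1-c_d,\qquad\int G\nu\,d\mu_\theta\le T+1+\chi(\theta),\tag{9}$$
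where $\chi(\theta)=\int\log(|y|/|\lambda_\theta(y)|)\,d\nu(y)$. By (5), $\chi\ge0$ and $\mathbb E\chi\le c_d$.

*Unmarked points contribute little.* Consider
$$v=\log(S/|P_{j-1}|),\qquad v'=\min_{i>j}\log(S/|P_i|).$$
Both are nonnegative, and on each component they are superharmonic or identically $+\infty$. By Lemma 12, $v\le C\ell$ and $v'\ge\ell^9/2$ on the support of $\nu$. The unmarked points of $\Sigma$ are those of $E=\{v\ge\ell^3\}$ and $E'=\{v'\le\ell^5\}$.

By (8), $G(\mu|_E)\le Cv/\ell^2$ on $E$. By domination this holds everywhere. Integrating against $\nu$,
$$\int_EG\nu\,d\mu\le C/\ell\le1 .$$
Similarly, $G\nu\le Cv'/\ell^7$ on the support of $\nu$, and hence everywhere. Since $\mu$ has mass at most $\ell$,
$$\int_{E'}G\nu\,d\mu\le\ell\cdot C\ell^5/\ell^7\le1 .$$

Let $W(\theta)$ be the integral of $G\nu$ against $\mu_\theta$ over the marked points. We have shown that $\mathbb EW\ge T-3-c_d$. If the line has no marked point then $W=0$, and in all cases $W\le T+1+\chi$ by (9). So the probability $p$ of a marked point satisfies
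$$pT+1+c_d\ge T-3-c_d .$$
This gives $p\ge1-(4+2c_d)/\log(R/2)$. QED

**Theorem 14** *Fix $d$, and let $\delta=A\epsilon\to0$. For the Gaussian kernel, the algorithm with audits returns a classifier of error at most $\epsilon$ with probability one, using at most*
$$(2+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)}$$
*counterexample requests and $(\log(1/\delta))^{O(d)}$ labels. Both bounds are uniform over targets and distributions.*

Proof: Run the algorithm with no limit on requests, and suppose that it receives $m$ counterexamples. By Lemma 13, some line $\mathbb C\xi$ contains a $j$-marked point $t_j\xi$ for at least $m(1-C_d/\log R)$ values of $j$.

At each of these points $|P_{m+1}|<Se^{-\ell^5}$. By Lemma 11(b), $t_j$ is within $e^{-\ell^4/2}$ of a zero of $t\mapsto P_{m+1}(t\xi)$ in the disc $|t|<2R$.

If $i<j$, then $|P_{j-1}(t_i\xi)|<Se^{-\ell^5}$ and $|P_{j-1}(t_j\xi)|>Se^{-\ell^3}$. Hence $|t_i-t_j|\ge ce^{-\ell^3}$, and different indices give different zeros. Lemma 11(a) now yields
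$$m(1-C_d/\log R)\le(2+o(1))\ell/\log\ell .$$
The algorithm does not depend on $R$, so $R$ may be taken arbitrarily large. There are at most $m+1$ requests. There are also at most $m+1+4N\log(2/\eta)$ audits, which together with Lemma 4 bounds the labels. QED

### 3.3 Lower Bounds

One construction gives both thresholds. It multiplies copies of the usual hard example for halfspaces, a small cap of the ball [Das05].

**Theorem 15** *Let $d\ge2$. Consider a possibly randomized learner that reaches error $\epsilon$ with probability at least $1/2$, for every teacher and every target and distribution with margin constant $A$.*

*(a) For the polynomial kernel, let $\epsilon=1/(4kJ)$ for a positive integer $J$, and let $A=e^{-6k}\epsilon^2$. If the learner makes at most $k-1$ counterexample requests, it needs at least $1/(8k\epsilon)-k$ labels.*

*(b) For the Gaussian kernel, fix $0<\beta<2$. For every sufficiently small $\delta$ there are $A$ and $\epsilon$ with $A\epsilon=\delta$ for which the following holds. If the learner makes at most $(2-\beta)\log(1/\delta)/\log\log(1/\delta)$ counterexample requests, it needs at least $\delta^{-\beta/8}$ labels.*

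Proof: *The targets.* Given positive integers $m$ and $J$, put $\theta=1/(mJ)$. In a fixed coordinate plane, call the unit vectors at angles $2\pi i/m+j\theta$, for $1\le j\le J$, the *candidates of group $i$*, where $1\le i\le m$. For a candidate $v$ let
$$q_v(x)=\cos(\theta/4)-v\cdot x.$$
The caps $\{x\in X:q_v(x)<0\}$ are disjoint. Their depth $\omega=1-\cos(\theta/4)$ lies between $\theta^2/35$ and $\theta^2/32$, and $|q_v|\ge\omega$ at every candidate.

Choose $v_i$ from group $i$, uniformly and independently, and let $F=\prod_iq_{v_i}$. It is negative exactly on the $m$ chosen caps.

For $x\in X$, let $v_{i^*}$ be the chosen vector closest in angle to the planar projection of $x$. If $i$ is at cyclic distance $r\ge1$ from $i^*$, then the angle between $v_i$ and $v_{i^*}$ is at least $5r/m$. Hence $v_i\cdot x\le\cos(2r/m)$ and $q_{v_i}(x)\ge(r/m)^2$. Each $r$ occurs at most twice, so
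$$|F(x)|\ge(m!/m^m)^4\min_i|q_{v_i}(x)|\ge e^{-4m}\min_i|q_{v_i}(x)| .$$

The norm of a product of functions, for a product of kernels, is at most the product of their norms. The norm of $q_v$ is at most $2$ for the kernel $(1+x\cdot x')/2$, and at most $\sqrt{m+1}$ for the kernel $e^{x\cdot x'/m}$. We therefore obtain valid targets
$$f=2^{-k}F\quad(\text{with }m=k),\qquad\qquad f=(m+1)^{-m/2}e^{-|x|^2/2}F,$$
for the two kernels. They satisfy $|f|\ge c_m\min_i|q_{v_i}|$, where $c_m=e^{-5k}$ and $c_m=e^{-4m-1}(m+1)^{-m/2}$ respectively.

*The distribution.* Let $D$ put half its mass uniformly on the candidates. Let the other half have full support, with planar projection uniform on the disc.

The first half contributes to $\Pr[|f|\le\gamma]$ only if $\gamma\ge c_m\omega$. The second contributes at most $m\gamma/c_m\le\gamma/(2c_m\omega)$. So the margin condition holds for every $A\le c_m\omega$, and every misclassified candidate is a legal counterexample. With $\epsilon=1/(4mJ)$, a successful output must be right at every candidate.

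*The teacher.* Suppose that the learner uses at most $m-1$ requests and $Q$ labels, and fix its randomness and its unlabeled data. At the $i$th request, the teacher returns the first misclassified candidate of group $i$. This is possible unless $v_i$ is the only candidate of that group that the submitted classifier calls negative.

We say that the learner *guesses* a candidate $v$ of group $i$ in either of two cases:

- it labels a point of the cap of $v$ when fewer than $i$ requests have been made;
- $v$ is the only candidate of group $i$ called negative by the $i$th submission or, when $i=m$, by the output.

Consider a modified run in which all label queries of the first kind are answered positively. It stops if a budget is exceeded or if the teacher's rule fails. In this run the guesses in group $i$ are determined by $v_1,\dots,v_{i-1}$, and there are at most $Q+m$ guesses in all. So the probability that some guess is a chosen vector is at most $(Q+m)/J$.

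If no guess is a chosen vector, the true run equals the modified run, and the output is wrong in group $m$. Hence $Q\ge J/2-m$.

*The parameters.* For (a), $\theta=4\epsilon$ gives $c_m\omega\ge e^{-6k}\epsilon^2$, and $J/2-k=1/(8k\epsilon)-k$.

For (b), put $\ell=\log(1/\delta)$, and take $m=\lfloor(2-\beta)\ell/\log\ell\rfloor+1$ and $J=\lfloor\delta^{-\beta/7}\rfloor$. Then
$$c_m\omega\epsilon=\delta^{\,1-\beta/2+3\beta/7+o(1)}\ge\delta,$$
so $A=\delta/\epsilon$ is a valid margin constant. Finally, $J/2-m\ge\delta^{-\beta/8}$ for small $\delta$. QED

In case (a), Theorem 7 uses only $O_k(N\log(N/\epsilon))$ labels. A single extra counterexample therefore makes an exponential difference.

The construction also shows that irreducibility cannot be dropped from Theorem 10. The origin is a known positive instance, and one request produces a negative one.

Our last result shows that the number of labels, unlike the number of counterexamples, must grow with the dimension.

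**Theorem 16** *Fix $k\ge2$ and $d\ge4k$. There is an $A>0$ such that any learner for the polynomial kernel that succeeds with probability one, using at most $k$ counterexample requests, needs $\frac25N\log_2(1/\epsilon)-O_{d,k}(1)$ labels.*

Proof: Constants here depend on $d$ and $k$. Let $D$ be uniform, and consider the targets $f=c(x_d-r(x_1,\dots,x_{d-1}))$, where $r$ ranges over a small ball of polynomials of degree at most $k$. These targets have a common margin constant, which we call $2A$.

The ball has dimension $N'=\binom{d-1+k}{k}$, and the disagreement of two targets is bounded below by a norm of $r-r'$. So there are $\Omega(\epsilon^{-N'})$ targets with pairwise disagreement greater than $2\epsilon$.

Divide $X$ into $O(\epsilon^{-d})$ cells, on each of which every target varies by at most $\delta$. Given a submission $h$, list one point for each cell and each value that $h$ takes on it. If $h$ has error greater than $\epsilon$, it errs at a point where $|f|>2\delta$. The corresponding listed point is then a legal counterexample. So the teacher can always either answer from the list or accept.

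Fix randomness and unlabeled data for which the learner succeeds on all of these finitely many targets. With $Q$ labels there are $2^Q\cdot O(\epsilon^{-dk})$ possible runs, and each succeeds for at most one target. Hence $Q\ge(N'-dk)\log_2(1/\epsilon)-O(1)$. To finish, note that $N'\ge d(d+1)/2\ge2dk$ and $N'=Nd/(d+k)\ge4N/5$. QED

### 3.4 Some algorithmic comments

Our theorems count labels and counterexamples, and make no claim about running time. The center and covariance of $K$ can be approximated by random walks [LV07]. The harder step for large $d$ is deciding whether an uncertain instance exists, which is a polynomial optimization problem over the ball.

As in [Fri], the number of unlabeled instances is not bounded, since the uncertain region may have very small probability. This cost disappears if the learner may synthesize instances in $X$.

The exponent $11$ in Theorem 7 comes from applying the pigeonhole principle to all pairs of roots. We have not tried to reduce it.

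## 4 Conclusions

Under a margin condition and full support, the search that a kernel classifier requires is governed by the number of zeros of the target on a complex line. This number is $k$ for the polynomial kernel. On a bounded disc it is at most $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ for the Gaussian kernel. In both cases that many counterexamples give an exponential saving in labels, and the thresholds are sharp. The dimension independence that Friedman hoped for thus holds for the counterexamples, while the labels scale with the number of features.

Several questions remain. For the Gaussian kernel, the lower order term in our bound depends on $d$, and we do not know whether a bound uniform in $d$ is possible. It would also be useful to know how the thresholds change when only polynomially many unlabeled instances are available. Finally, our proofs rely on exact labels very near the boundary, so the agnostic case appears to need different ideas.
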